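# A Short Proof of Joint Epi-Convergence for Bivariate Convex Functions

Claude

*Autonomous unpublished manuscript*

We give a direct proof of Bagh's theorem that, for jointly convex functions of $(x,y)$, epi-convergence in $x$ implies epi-convergence in $(x,y)$. The assumptions are that the limit is lower semicontinuous, that the projection of its domain on the $y$-space $\mathbb R^M$ has nonempty interior, and that the sections epi-converge for a dense set of $y\in\mathbb R^M$. The proof uses one simplex and the convexity inequality, and $x$ may range over any normed space. The printed statement of the theorem omits the density in $\mathbb R^M$ that its proof needs, and is false without it. We determine exactly when its conclusion holds under the printed hypotheses.

*Keywords:* Convex functions, epi-convergence, sections, graph-convex mappings, graph convergence

*Mathematics Subject Classification:* 49J45, 52A41, 90C25

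## Introduction

Finite convex functions on a Euclidean space that converge pointwise to a finite limit converge locally uniformly [6, Theorem 10.8]. For such functions of two variables, convergence with one variable frozen is therefore as good as joint convergence. Bagh [2] asked whether this remains true for epi-convergence when the value $+\infty$ is allowed. His main theorem [2, Theorem 1.1] answers yes, under an interiority condition on the limit.

His proof, adapted from an argument of Attouch and Wets [1], replaces each function by its Moreau envelope in the first variable. Three lemmas give the joint lower semicontinuity of the envelopes, their pointwise convergence, and their behavior as the regularization is removed. The decisive step is an appeal to [7, Theorem 7.17], which turns pointwise convergence of convex functions on a dense set into epi-convergence. Five further results of [7] are used along the way. We know of no other published proof.

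The proof given here works from the definition and quotes no convergence theorem. It needs no regularization, compactness, separation or minorization. It also yields, as a special case, the implication in [7, Theorem 7.17] on which the earlier proof rests.

One correction is unavoidable. As printed, [2, Theorem 1.1] assumes convergence only for sections that meet the domain of the limit, and in that form it is false (Remark 1.3). We prove it with the density assumption that its original proof requires. This covers every instance of the printed statement whose conclusion is true. Under the printed hypotheses alone, the same argument gives epi-convergence at all points lying over the closure of the projected domain (Corollary 1.5).

The ingredients are classical. Bounding convex functions on a simplex by their values at the vertices, and moving a point along a segment toward the interior, are standard in the theory for one vector variable; see [6, Sections 7 and 10] and [7, Theorem 7.17]. Absorbing a small error by a convex combination with a nearby interior point is familiar from Robinson's work on convex multifunctions [5]. Results in the opposite direction, in which convergence is inherited under operations such as sums and restrictions, are due to McLinden and Bergstrom [4] and, in normed spaces, Lahrache [3]. Our contribution is to apply these devices directly to the sections.

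Section 1 contains the theorem and its proof. Section 2 records the consequence for mappings with convex graphs.

## 1. The main result

Let $X$ be a real normed space; in [2], $X=\mathbb R^N$. All functions take values in $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$, and *lsc* means lower semicontinuous. Functions $h_n$ on a normed space *epi-converge to $h_0$ at $z$* if

- **(E1)** $\liminf_n h_n(z_n)\ge h_0(z)$ for every sequence $z_n\to z$;
- **(E2)** $\limsup_n h_n(z_n)\le h_0(z)$ for some sequence $z_n\to z$.

We write $h_n\xrightarrow{e}h_0$ if this holds at every $z$. In terms of epigraphs, (E2) says that

$$\operatorname{dist}\big((z,\alpha),\operatorname{epi}h_n\big)\to0\quad\text{for every real }\alpha\ge h_0(z).\tag{1}$$

Indeed, (E2) gives $(z_n,\max\{\alpha,h_n(z_n)\})\to(z,\alpha)$. Conversely, (E2) is trivial if $h_0(z)=+\infty$, and otherwise it follows from the case $\alpha=h_0(z)$ of (1).

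For a convex function $f_0$ on $X\times\mathbb R^M$, the projection of its domain is the convex set

$$P=\{y\in\mathbb R^M \mid f_0(x,y)<+\infty\text{ for some }x\in X\}.$$

**Theorem 1.1.** *Let $f_n:X\times\mathbb R^M\to\overline{\mathbb R}$, $n\ge0$, be convex, and let $f_0$ be lsc. Suppose that*

*(i) $\operatorname{int}P\ne\emptyset$;*

*(ii) $f_n(\cdot,y)\xrightarrow{e}f_0(\cdot,y)$ for every $y$ in a set $D\subset\mathbb R^M$ with $P\subset\operatorname{cl}D$.*

*Then $f_n$ epi-converges to $f_0$ at every point of $X\times\operatorname{cl}P$. If $D$ is dense in $\mathbb R^M$, then $f_n\xrightarrow{e}f_0$ on all of $X\times\mathbb R^M$.*

The idea is to move a convergent sequence $(x_n,y_n)$ into a single section, where the hypothesis applies. We do so by mixing it, with a small weight $t$, with points at which $f_n$ is at most a fixed constant $c$. By convexity, the cost of the move vanishes with $t$.

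**Remark 1.2.** Theorem 1.1 of [2] asserts $f_n\xrightarrow{e}f_0$ when $X=\mathbb R^N$, all the $f_n$ are convex and lsc, (i) holds, and

**(B)** for every $y$ in the projection $D\subset\mathbb R^M$ of some countable dense subset of $\operatorname{epi}f_0$, the functions $f_n(\cdot,y)$ have a common minorant $-\gamma(\|\cdot\|+1)$ and epi-converge to $f_0(\cdot,y)$.

Since the projection is continuous, such a set satisfies $D\subset P\subset\operatorname{cl}D$. Thus (B) implies (ii).

**Remark 1.3.** Condition (B) says nothing about $y\notin P$, and this makes the printed assertion false. Let $f_n\equiv0$ for $n\ge1$, and let $f_0(x,y)$ equal $0$ for $\|y\|\le1$ and $+\infty$ otherwise. Then $P$ is the closed unit ball and $f_n(\cdot,y)=f_0(\cdot,y)\equiv0$ for $y\in P$. All the hypotheses in Remark 1.2 hold, but (E1) fails wherever $\|y\|>1$. The proof in [2] needs $D$ to be dense in $\mathbb R^M$ at the point where it applies [7, Theorem 7.17] to the set $\mathbb R^N\times D$.

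We first construct the points used for mixing.

**Lemma 1.4.** *Under the assumptions of Theorem 1.1, there are a nonempty bounded open set $U\subset P$, a real number $c$, and affine maps $A_n:\mathbb R^M\to X$, $n\geq 0$, such that*

*(a) $\sup_{v\in U}f_n(A_n(v),v)\le c$ for $n=0$ and for all large $n$;*

*(b) $A_n(v_n)\to A_0(v)$ whenever $v_n\to v$.*

**Proof.** The closure of $D\cap P$ contains $\operatorname{int}P$, so $D\cap P$ contains affinely independent points $b_0,\dots,b_M$. Let $U$ be the interior of their convex hull, and let $\lambda_0(v),\dots,\lambda_M(v)$ be the barycentric coordinates of $v\in\mathbb R^M$. Choose $a_{i,0}\in X$ and a real $c$ with $f_0(a_{i,0},b_i)<c$ for all $i$. By (E2) for the section at $b_i$, there are $a_{i,n}\to a_{i,0}$ with $f_n(a_{i,n},b_i)<c$ for large $n$. Put

$$A_n(v)=\sum_{i=0}^M\lambda_i(v)\,a_{i,n}.$$

Then (a) follows from the convexity of $f_n$, and (b) from the continuity of the $\lambda_i$. $\square$

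**Proof of Theorem 1.1.** Let $Y=\mathbb R^M$ if $D$ is dense, and $Y=\operatorname{cl}P$ otherwise. In both cases $Y$ is convex and $U\subset Y\subset\operatorname{cl}D$. Fix $(x,y)\in X\times Y$.

For $0<t<1$, the nonempty open set $(1-t)y+tU$ lies in $Y$, so it meets $D$. Hence there is $v^t\in U$ such that the point

$$(x^t,y^t)=(1-t)(x,y)+t\,(A_0(v^t),v^t)$$

has $y^t\in D$. Since $U$ and $A_0(U)$ are bounded, $(x^t,y^t)\to(x,y)$ as $t\downarrow0$.

*Condition (E1).* Let $(x_n,y_n)\to(x,y)$. Fix $t$ and define $v_n$ by

$$(1-t)y_n+tv_n=y^t .$$

Then $v_n\to v^t$. Hence $v_n\in U$ for large $n$, and $(1-t)x_n+tA_n(v_n)\to x^t$ by (b). Using (E1) for the section at $y^t$, and then convexity and (a), we get

$$f_0(x^t,y^t)\le\liminf_n f_n\big((1-t)x_n+tA_n(v_n),\,y^t\big)\le(1-t)\liminf_n f_n(x_n,y_n)+tc .$$

Let $t\downarrow0$. Since $f_0$ is lsc, $f_0(x,y)\le\liminf_n f_n(x_n,y_n)$.

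*Condition (E2).* We may assume that $\alpha=f_0(x,y)$ is finite. Put $w=(x,y,\alpha)$. By convexity and (a), the point $w^t=(x^t,y^t,(1-t)\alpha+tc)$ belongs to $\operatorname{epi}f_0$. By (1) for the section at $y^t$, we have $\operatorname{dist}(w^t,\operatorname{epi}f_n)\to0$. Therefore

$$\limsup_n\operatorname{dist}(w,\operatorname{epi}f_n)\le\|w-w^t\| .$$

The right side tends to $0$ with $t$, which gives (E2) at $(x,y)$. $\square$

The next corollary shows that the density assumption loses nothing that is true in the printed statement.

**Corollary 1.5.** *Let $f_n:\mathbb R^N\times\mathbb R^M\to\overline{\mathbb R}$, $n\ge0$, be convex lsc functions satisfying (i) and (B). Then $f_n$ epi-converges to $f_0$ at every point of $\mathbb R^N\times\operatorname{cl}P$. Moreover, $f_n\xrightarrow{e}f_0$ on the whole space if and only if the set*

$$D^*=\{y\in\mathbb R^M\mid f_n(\cdot,y)\xrightarrow{e}f_0(\cdot,y)\}$$

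*is dense in $\mathbb R^M$.*

**Proof.** By Remark 1.2, $P\subset\operatorname{cl}D^*$. Theorem 1.1, applied with $D^*$, gives the first assertion and the sufficiency of density.

Conversely, suppose that $f_n\xrightarrow{e}f_0$, and let $y\notin P$. For the section at $y$, condition (E1) follows from the joint condition (E1), and (E2) is trivial because $f_0(\cdot,y)\equiv+\infty$. So $D^*$ contains $\mathbb R^M\setminus P$. As $P\subset\operatorname{cl}D^*$, it is dense. $\square$

**Remark 1.6.** For $X=\{0\}$, Theorem 1.1 says that convex functions on $\mathbb R^M$ epi-converge if they converge pointwise on a dense set to a convex lsc function whose domain has nonempty interior. This is the part of [7, Theorem 7.17] used in [2].

**Remark 1.7.** Assumption (i) and the finite dimension of the $y$-space are both needed, even for $X=\{0\}$ and dense $D$. On $\mathbb R$, the functions $f_n(y)=|ny-1|-1$ converge pointwise to the indicator function of $\{0\}$, but $f_n(1/n)=-1$. On $\ell^2$, with standard basis $(e_n)$, the functions $f_n(y)=n\langle e_n,y\rangle$ converge to $f_0\equiv0$ on the finitely supported sequences, but $f_n(-e_n/n)=-1$. In both examples (E1) fails at the origin.

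## 2. Set-valued analysis

For subsets of a normed space, $C_n\to C_0$ means that two conditions hold. First, $C_0$ contains the limit of every convergent sequence $z_k\in C_{n_k}$ with $n_1<n_2<\cdots$. Second, $\operatorname{dist}(z,C_n)\to0$ for every $z\in C_0$. Empty sets are allowed. These conditions are exactly (E1) and (E2) for the indicator functions, which equal $0$ on the set and $+\infty$ off it.

For a mapping $S:\mathbb R^M\rightrightarrows X$, write $\operatorname{gph}S=\{(y,x)\mid x\in S(y)\}$ and $\operatorname{dom}S=\{y\mid S(y)\neq\emptyset\}$. Passing to indicator functions, as Bagh does for [2, Theorem 2.2], gives the following version of that result.

**Theorem 2.1.** *Let $S_n:\mathbb R^M\rightrightarrows X$, $n\ge0$, have convex graphs. Suppose that $\operatorname{gph}S_0$ is closed, that $\operatorname{int}\operatorname{dom}S_0\ne\emptyset$, and that $S_n(y)\to S_0(y)$ for all $y$ in a dense subset of $\mathbb R^M$. Then $\operatorname{gph}S_n\to\operatorname{gph}S_0$.*

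**Proof.** Let $f_n(x,y)=0$ if $x\in S_n(y)$, and $f_n(x,y)=+\infty$ otherwise. These functions are convex, $f_0$ is lsc, and $P=\operatorname{dom}S_0$. Their sections epi-converge for a dense set of $y$. Theorem 1.1 gives $f_n\xrightarrow{e}f_0$, which is the convergence of the graphs. $\square$
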